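# Long Run Play under Sophisticated Imitation in Cyclic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Two large populations play a cyclic 2 × 2 game. In each round a fraction $\gamma$ of the individuals observe $n\ge2$ others and apply the sequential proportional observation rule. Hofbauer and Schlag showed that the boundary repels below a critical fraction $\gamma(n)$, and they located the attractor of a fixed game as $\gamma\to0$. We bound the attractor for all $\gamma<\gamma(n)$. For $\gamma<(n-1)/(2n)$ the bound does not depend on the game. In Matching Pennies the relative entropy between equilibrium and long run play has exact order $\gamma/(\gamma(n)-\gamma)$, and for $\gamma\ge\gamma(n)$ all interior orbits except the equilibrium converge to the boundary. In other games an attracting boundary can coexist with an interior attractor. When payoffs are nearly constant and $\gamma$ stays a fixed distance below the critical value, the attractor is a single smooth closed curve, whose limiting position we determine.

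## 1 Introduction

Whether simple learning rules keep play near a mixed equilibrium depends on how much each individual observes and on how many individuals revise at once. Optimal imitation of a single observation (Schlag, 1998) generates a discrete replicator dynamic, which spirals out to the boundary in cyclic 2 × 2 games. Multiplicative weights with a constant step size diverge similarly in zero-sum games with an interior equilibrium (Bailey and Piliouras, 2018; Cheung, 2018). Hofbauer and Schlag (2000, henceforth HS) discovered that a second observation changes this. Their rule SPOR$_n$ makes the boundary repelling when the revising fraction $\gamma$ is below a critical value $\gamma(n)$.

The stability criteria of HS are local. They describe the attractor only for a fixed game and sufficiently small $\gamma$, where the bifurcation theorem of Hofbauer and Iooss (1984) gives an invariant curve of radius proportional to $\sqrt\gamma$. HS leave its location and form open for other values of $\gamma$. Their simulations suggest that it remains a smooth curve, and that its distance from the boundary is a flat function of $\gamma$ at $\gamma(n)$. Small step results do not decide such questions, since invariant circles can break up (Aronson et al., 1982) and discrete replicator models can be chaotic (Falniowski and Mertikopoulos, 2024). There is also a conceptual gap. Imitators do not know the game, so a guarantee for their rule should not require a step size tailored to it.

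This paper gives a global analysis. We bound the attractor throughout the repelling range, independently of the game when $\gamma<(n-1)/(2n)$. Upper and lower bounds match up to constant factors in Matching Pennies, and in every cyclic game with positive payoffs under the limit dynamic $n=\infty$. In these cases we prove the flatness and show that $\gamma(n)$ is a global threshold. We prove that the attractor is a smooth curve for nearly constant payoffs, outside an arbitrarily small window around $\gamma(n)$.

Our Liapunov functions are modifications of the constant of motion of the replicator dynamic (Hofbauer and Sigmund, 1988). For its use with the continuous time adjusted dynamic see Traulsen et al. (2005). That a discrete step raises such a function by convexity is the idea behind Theorem 6 of HS. Adding a cross term to make a Liapunov function strict is a standard device (Malisoff and Mazenc, 2009). The new ingredient is a cross term that gives both upper and lower bounds, uniformly up to the boundary and without small steps.

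## 2 Sequential proportional observation

Rescale the payoff interval of each population to $[0,1]$. Under SPOR$_n$ an individual inspects $n$ random members of her population in turn, and adopts the strategy of each with probability equal to that member's payoff. A fraction $\gamma_k\in(0,1]$ of population $k$ does so in each round. HS show that the share of a strategy with expected payoff $x$, in a population with mean payoff $\pi$, is multiplied by the *growth factor*

$$1+\gamma_k\frac{x-\pi}{\psi(\pi)},\qquad \psi(\pi)=\frac1{1+(1-\pi)+\dots+(1-\pi)^{n-1}}. \tag{1}$$

We assume $n\ge2$ and put $N=n$ and $\sigma=(n-1)/(2n)$. We also admit $n=\infty$, where $\psi(\pi)=\pi$ gives the discrete adjusted replicator dynamic of Maynard Smith (1982). **For $n=\infty$ we assume that all expected payoffs are at least $1/N$ for some finite $N$, and we put $\sigma=1$.** Thus $\max\{x,1/N\}\le\psi(x)\le1$ on the payoff range, and $\sigma\ge1/4$.

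**Lemma 1** *The function $\psi$ is convex and $\sigma\le\psi'\le1$. For $x,x_0$ in the payoff range, $\theta(x,x_0)=\psi(x)-\psi'(x)(x-x_0)$ satisfies*
$$\max\{\sigma x_0,\ 1/N-|x-x_0|\}\le\theta(x,x_0)\le2 .$$

**Proof.** Let $n$ be finite, $0<z\le 1$ and $s(z)=\sum_{j<n}z^j$. Let the random variable $J$ take the value $j\in\{0,\dots,n-1\}$ with probability $z^j/s(z)$. Given $J\ge i$, the variable $J-i$ has the same geometric law truncated earlier. Hence $P(J\ge i+j)\le P(J\ge i)P(J\ge j)$. Summing over $i,j\ge1$ gives $\mathbb E J(J-1)\le2(\mathbb EJ)^2$, that is, $ss''\le2s'^2$. So $1/s$ and $\psi$ are convex. Moreover $\psi'(0)=\sigma$ and $\psi'(1)=1$. For $n=\infty$ the first claim is trivial. The bounds on $\theta$ follow from those on $\psi$ and $\psi'$. □

If $\pi(t)$ is affine, then

$$\frac{d}{dt}\,\frac{t-t_0}{\psi(\pi(t))}=\frac{\theta(\pi(t),\pi(t_0))}{\psi(\pi(t))^2}\ge0 . \tag{2}$$

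## 3 Cyclic games and overview of the results

A 2 × 2 game is *cyclic* if its only Nash equilibrium $E=(p^*,q^*)$ is completely mixed. Let $p,q$ be the shares of the first strategies, and write $X=p-p^*$, $Y=q-q^*$ and $S=XY$. After relabeling strategies, the mean payoffs are

$$\pi^1(p,q)=\pi^1(p^*,q)+AS,\qquad \pi^2(p,q)=\pi^2(p,q^*)-BS,\qquad 0<A,B\le2 .$$

The payoff gains along the best reply cycle are $Aq^*$, $A(1-q^*)$, $Bp^*$ and $B(1-p^*)$. Let $r$ be the ratio of the largest gain to the smallest. *Matching Pennies* is the game $\pi^1=m+4dS$, $\pi^2=m-4dS$ with $E=(\frac12,\frac12)$ and $d>0$. It has payoffs $m\pm d$ and $r=1$.

A superscript $+$ denotes the value in the next round, and $\Delta$ denotes the increment. With $a=\gamma_1A$ and $b=\gamma_2B$ the dynamic is

$$p^+=p+\frac{a\,p(1-p)Y}{\psi(\pi^1)},\qquad q^+=q-\frac{b\,q(1-q)X}{\psi(\pi^2)} . \tag{3}$$

Let $\Omega=(0,1)^2\setminus\{E\}$. The factor (1) is at least $1-\gamma_k+\gamma_kx/\psi(\pi)$, which is positive in the open square. Also, $|X|$ does not decrease if $S\ge0$, and $|Y|$ does not decrease if $S\le0$. So $\Omega$ is forward invariant.

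We say that an inequality holds *eventually* if, for each compact set of initial states in $\Omega$, it holds from some round on. It then holds on every compact invariant subset of $\Omega$, in particular on the attractor.

We measure distance from $E$ by the relative entropy
$$K_1=p^*\log\frac{p^*}{p}+(1-p^*)\log\frac{1-p^*}{1-p}$$
and its analogue $K_2$ for $q$. Pinsker's inequality and $\log t\le t-1$ give

$$2X^2\le K_1\le\frac{X^2}{p(1-p)},\qquad 2Y^2\le K_2\le\frac{Y^2}{q(1-q)} . \tag{4}$$

Put
$$L_1=K_1/a,\qquad L_2=K_2/b,\qquad L=L_1+L_2,\qquad D=(A+B)\Big(\frac{K_1}A+\frac{K_2}B\Big).$$
Then $D\ge K_1+K_2$. If $\gamma_1=\gamma_2=\gamma$, then $D=\gamma(A+B)L$.

To an edge of the square along which player $k$ moves from payoff $x$ to $x+g$, attach the ratio

$$\frac{\log(1+\gamma_kg/\psi(x))}{-\log(1-\gamma_kg/\psi(x+g))} . \tag{5}$$

Let $\rho$ be the product of the four ratios. HS (Lemma 3 and Theorem 7) show that $E$ is unstable, and that the boundary repels if $\rho>1$ and attracts locally if $\rho<1$. For $\gamma_1=\gamma_2=\gamma$, the number $\rho$ decreases in $\gamma$ and equals 1 at a value $\gamma(n)\in[\sigma,1]$. One has $\gamma(\infty)=1$. In Matching Pennies $\gamma(n)$ is the mean slope of $\psi$ on $[m-d,m+d]$.

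Our results are collected in Theorem 8. They come from a balance of two forces. Discrete steps push $L$ up, while the dependence of $\psi$ on the mean payoff acts as friction when $\psi'>\gamma$. Section 4 shows that friction of strength $\delta$ holds $L$ at the order $1/\delta$. Section 5 evaluates the friction, which leads to the order $\gamma/(\gamma(n)-\gamma)$ for $D$.

## 4 Global estimates for the discrete dynamic

The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

### 4.1 Step length and friction

In the coordinates $u=\log\frac p{1-p}$, $v=\log\frac q{1-q}$, the map (3) reads

$$\Delta u=\alpha aY,\qquad\Delta v=-\beta bX, \tag{6}$$

where
$$\alpha=\int_0^1\frac{dt}{\psi(\pi^1)+(t-p)aY},\qquad \beta=\int_0^1\frac{dt}{\psi(\pi^2)-(t-q)bX}.$$

At $t=0$ and $t=1$ the denominators equal $\psi$ times the growth factors. We say that *steps are bounded* if all growth factors on the closed square are at least some $\lambda>0$. Then $1/2\le\alpha,\beta\le N/\lambda$. In Sections 4.1 and 4.2 constants depend only on $N$ and $\lambda$.

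If both $\gamma_k<1$, we can take $\lambda=1-\max\gamma_k$. In the repelling range there is a uniform choice.

**Lemma 2** *If $\rho\ge1$, then steps are bounded with $\lambda=\exp(-N^4)$.*

**Proof.** The ratio (5) is the value of $\alpha$ or $\beta$ at the start of the edge divided by its value at the end. Thus

$$\rho=\frac{\alpha(0,1)}{\alpha(1,1)}\,\frac{\beta(1,1)}{\beta(1,0)}\,\frac{\alpha(1,0)}{\alpha(0,0)}\,\frac{\beta(0,0)}{\beta(0,1)} . \tag{7}$$

The integrals show that each numerator is at most $N$ and each denominator is at least 1. So each denominator is at most $N^4$. Since $a|Y|,b|X|\le1$, the growth factors at the corners are at least $\exp(-N^4)$.

The smallest growth factor occurs at a corner. For example, if $Y>0$, the smaller factor of population 1 is $1-paY/\psi(\pi^1)$. By (2) it is nonincreasing in $p$, and at $p=1$ it is nonincreasing in $q$. □

Differentiating the integrals gives
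$$\partial_p\log\alpha=-AY(\psi'(\pi^1)-\gamma_1)\,w_1,\qquad \partial_q\log\beta=BX(\psi'(\pi^2)-\gamma_2)\,w_2 .$$
Here $w_1=\alpha^{-1}\int_0^1(\psi(\pi^1)+(t-p)aY)^{-2}dt$, and $w_2$ is analogous. Both are positive, and $w_k\asymp1$ if steps are bounded.

Let $\kappa_1$ be the mean of $(\psi'(\pi^1)-\gamma_1)w_1$ on the segment from $(p^*,q)$ to $(p,q)$. Let $\kappa_2$ be the mean of $(\psi'(\pi^2)-\gamma_2)w_2$ on the segment from $(p,q^*)$ to $(p,q)$. Then

$$\alpha(p,q)=\alpha(p^*,q)e^{-A\kappa_1S},\qquad\beta(p,q)=\beta(p,q^*)e^{B\kappa_2S}. \tag{8}$$

We call $\kappa=A\kappa_1+B\kappa_2$ the *friction* and put $T=\kappa S$. For bounded steps, (7) and (8) yield

$$\log\rho=T(1,1)-T(1,0)-T(0,1)+T(0,0)=\sum_{\text{corners}}|S|\,\kappa . \tag{9}$$

The outward push of a step will be measured by
$$W=W_1+W_2,\qquad W_1=aY^2p(1-p),\qquad W_2=bX^2q(1-q),$$
which is positive on $\Omega$. Define $V$ by $V(E)=0$ and

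$$V_u=X\beta(p,q^*)/a,\qquad V_v=Y\alpha(p^*,q)/b . \tag{10}$$

**Proposition 3** *On $\Omega$ we have $V>0$ and $\Delta V=R-w\kappa S^2$ with $R>0$ and $w>0$. If steps are bounded, then $V\asymp L$, $w\asymp1$ and $R\le CW$. If in addition $n=\infty$, or $|X|,|X^+|,|Y|,|Y^+|\le1/(2N)$, then $R\ge cW$.*

**Proof.** Since $L_u=X/a$ and $L_v=Y/b$, the claims on the size of $V$ follow from (10). The linear Taylor term of $\Delta V$ in $(u,v)$ is
$$S\,[\alpha(p,q)\beta(p,q^*)-\alpha(p^*,q)\beta(p,q)].$$
By (8) it equals $-wST$, where $w$ is the logarithmic mean of the two products.

Let $R$ be the remainder. With $\xi=aY/\psi(\pi^1(p^*,q))$, $\lambda_1=1+(1-p^*)\xi$ and $\lambda_2=1-p^*\xi$, we have $aY\alpha(p^*,q)=\log(\lambda_1/\lambda_2)$. Hence (2) gives
$$V_{vv}=\frac{q(1-q)}b\cdot\frac{\theta(\pi^1(p^*,q),\pi^1(E))}{\psi(\pi^1(p^*,q))^2\lambda_1\lambda_2}.$$
The formula for $V_{uu}$ is analogous, and $V_{uv}=0$. Since $\pi^k(E)>0$, Lemma 1 shows that $V$ is strictly convex in $(u,v)$. So $R>0$.

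With bounded steps, $|\Delta u|,|\Delta v|\le C$. Thus $p(1-p)$ and $q(1-q)$ change by bounded factors along a step, and (6) gives $R\le CW$. Under either additional assumption, Lemma 1 gives $\theta\ge1/(2N)$ along the step. Then $R\ge cW$. □

### 4.2 Distance from the equilibrium

Friction has no effect on the lines $S=0$, so $V$ alone cannot confine the orbits. We correct it by a multiple of
$$\Phi=S\Theta,\qquad\Theta=\frac{L_2-L_1}{L},\qquad\Phi(E)=0 .$$

**Lemma 4** *Let steps be bounded. On $\Omega$ we have $L^+\asymp L$, $|\Phi|\le\min\{1,L/2\}$ and*
$$\Delta\Phi\le CW-c\,S^2/L .$$
*There is a constant $L_0$ such that $L\ge L_0$ implies*
$$\Delta\Phi\ge cW-C\,S^2/L .$$

**Proof.** Write $Z=S^2/L$. From (4) and $a,b\le2$ we get
$$|S|\le\sqrt{L_1L_2},\qquad |S|,W\le\min\{1,L/2\},\qquad W_1L_1\le S^2,\qquad W_2L_2\le S^2 .$$
This bounds $\Phi$. It also gives $\min\{W_1,W_2\}\le2Z$, so $W_1W_2\le2ZW$.

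Taylor's formula in $(u,v)$ gives
$$\Delta L_1=\alpha S+R_1,\qquad\Delta L_2=-\beta S+R_2,\qquad0\le R_k\le CW_k .$$
Hence $L^+\le CL$. If $S\ge0$, then $L_1\le L_1^+$ and
$$L_2\le L_2^++\beta\sqrt{L_1L_2}\le L_2^++L_2/2+CL_1 .$$
So $L\le CL^+$. The case $S\le0$ is symmetric.

Next,

$$\Delta\Theta=\frac{2(L_1\Delta L_2-L_2\Delta L_1)}{LL^+}=-\chi\frac SL+O\Big(\frac WL\Big),\qquad\chi=\frac{2(\beta L_1+\alpha L_2)}{L^+}\asymp1 . \tag{11}$$

By (3),
$$\Delta S=\frac{W_1}{\psi(\pi^1)}-\frac{W_2}{\psi(\pi^2)}+\Delta X\Delta Y,\qquad|\Delta X\Delta Y|\le C\sqrt{W_1W_2}.$$
So $|\Delta S|\le CW$. The upper estimate now follows from (11) and $\Delta\Phi=\Theta^+\Delta S+S\Delta\Theta$.

For the lower estimate use $\Theta=1-2L_1/L$ and $-\Theta=1-2L_2/L$. These give
$$\Theta\Delta S\ge W-CZ-C\sqrt{ZW}\ge W/2-CZ .$$
By (11), $S\Delta\Theta\ge-CZ-CW/L$ and $|\Delta\Theta\,\Delta S|\le CW/L$. Therefore
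$$\Delta\Phi=\Theta\Delta S+S\Delta\Theta+\Delta\Theta\,\Delta S\ge(1/2-C/L)W-CZ,$$
which proves the claim for large $L$. □

**Lemma 5** *Let steps be bounded, and let $\tilde V\asymp L$ be continuous on the open square. The constants $C_1,c_1$ below depend only on $N$, $\lambda$ and the constants in the hypotheses.*

*(a) Let $0<\delta\le1$. If $\Delta\tilde V\le CW-\delta S^2$, then eventually $L\le C_1/\delta$. If this inequality is assumed only where $L\le C_1/\delta$, then $E$ still has a compact forward invariant neighborhood in the open square.*

*(b) Let $\delta>0$. If $\Delta\tilde V\ge cW-\delta S^2$ wherever $L\le1/\delta$, then eventually $L\ge c_1/\delta$.*

**Proof.** (a) Put $U=\tilde V-M\Phi$ with a large constant $M$. By Lemma 4 there is a $C_2$ such that
$$\Delta U\le-W+(CM/L-\delta)S^2\le-W\qquad\text{for }L\ge C_2/\delta .$$
Where $L\le C_2/\delta$, both $U$ and $U^+$ are at most $C_3/\delta$ for a suitable $C_3$. So $\{U\le C_3/\delta\}$ is a forward invariant neighborhood of $E$. As $|\Phi|\le1$, it is compact and lies in $\{L\le C_1/\delta\}$ for a suitable $C_1$. Its invariance uses the hypothesis only on that set.

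If the hypothesis holds everywhere, then $U$ falls by at least $W$ per round outside this neighborhood. On each compact set $\{U\le\text{const},\ L\ge C_2/\delta\}$ the function $W$ has a positive minimum. So the neighborhood absorbs compact sets in finite time.

(b) Put $U=\tilde V-\Phi/M$ with $M$ large. Then $U\asymp L$, and Lemma 4 gives a $c_2\le1$ such that $\Delta U\ge cW$ for $L\le c_2/\delta$. Where $L\ge c_2/\delta$, both $U$ and $U^+$ are at least $c_3/\delta$. So $\{U\ge c_3/\delta\}$ is forward invariant. It absorbs compact subsets of $\Omega$, because $W$ has a positive minimum on each set $\{0<\text{const}\le U\le c_3/\delta\}$. □

**Proposition 6**

1. *If steps are bounded, then eventually $L\ge c/(A+B)$.*
2. *If steps are bounded and $\inf\kappa>0$, then eventually $L\le C/\inf\kappa$.*
3. *If $\kappa\le0$ on $\Omega$, then every orbit in $\Omega$ converges to the boundary.*

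**Proof.** With bounded steps, $|\kappa|\le C(A+B)$. For 1, take $\delta=M(A+B)$. If $L\le1/\delta$, then by (4) and Lemma 4 the squares of $X,X^+,Y,Y^+$ are at most $C/M$. For large $M$, Proposition 3 gives $\Delta V\ge cW-\delta S^2$ at such points, and Lemma 5(b) applies.

Statement 2 is Lemma 5(a) with $\delta=c\inf\kappa$.

In 3, $V$ increases strictly on $\Omega$. An interior limit point of an orbit would satisfy $\Delta V=0$ and so equal $E$. This is impossible, because $V(E)=0$ while $V$ is positive and increasing along the orbit. □

### 4.3 Invariant curves

We use the following result from the proof of the Hopf bifurcation theorem for maps (Ruelle and Takens, 1971; Lanford, 1973). Consider a smooth map

$$y^+=(1-t)y+t^{3/2}F_1(y,\vartheta),\qquad\vartheta^+=\vartheta+\vartheta_0+t^{3/2}F_2(y,\vartheta) \tag{12}$$

on the annulus $|y|\le1$, $\vartheta\in\mathbb R/\mathbb Z$. Let $l$ be finite. If $t>0$ is small in terms of $l$ and of bounds on the derivatives of $F_1,F_2$, then the map has an invariant $C^l$ graph over the circle, and this graph attracts the annulus uniformly. The reduction to (12) below is classical averaging.

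**Proposition 7** *Consider planar maps $z^+=z+\eta\,(H_{z_2},-H_{z_1})+\eta^2F(z,\eta)$, with $H$ and $F$ smooth in all arguments and in parameters from a compact set. Suppose that the level sets $H=h$ are regular closed curves for $h$ in a neighborhood of $[h_1,h_2]$. Integrating along the Hamiltonian flow, put*
$$\mathcal M(h)=\oint_{H=h}\Big(\nabla H\cdot F(z,0)+\tfrac12\nabla^2H(\dot z,\dot z)\Big)dt .$$
*Suppose that $\mathcal M$ has exactly one zero $h_0$ in $[h_1,h_2]$, that $h_1<h_0<h_2$, and that $\mathcal M'(h_0)<0$. Then for each finite $l$ and all small $\eta>0$, uniformly in the parameters, there is an invariant closed $C^l$ curve within $O(\eta)$ of $\{H=h_0\}$. It attracts uniformly the orbits that remain in $\{h_1\le H\le h_2\}$.*

**Proof.** Use as coordinates $h=H$ and an angle $\vartheta$ proportional to time along the flow. Then
$$h^+=h+\eta^2\mu(h,\vartheta)+O(\eta^3),\qquad\vartheta^+=\vartheta+\eta\omega(h)+O(\eta^2),$$
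where $\omega>0$ and the mean of $\mu$ over $\vartheta$ is $\omega\mathcal M$.

For $j\ge2$, a substitution $h\mapsto h+\eta^{j-1}f(h,\vartheta)$ adds $\omega f_\vartheta$ to the coefficient of $\eta^j$ in the first equation. It leaves lower orders unchanged in both equations. So we can replace that coefficient by its mean. A subsequent substitution $\vartheta\mapsto\vartheta+\eta^{j-1}g(h,\vartheta)$ does the same for the second equation, without changing the first up to order $j$. Doing this for $j=2,3,4$ yields
$$h^+=h+\eta^2\bar\mu(h,\eta)+O(\eta^5),\qquad\vartheta^+=\vartheta+\eta\bar\omega(h,\eta)+O(\eta^5),$$
with smooth remainders and $\bar\mu(h,0)=\omega\mathcal M$.

Let $h_\eta=h_0+O(\eta)$ be the zero of $\bar\mu(\cdot,\eta)$. On a neighborhood of $[h_1,h_2]$,
$$|h^+-h_\eta|\le(1-c\eta^2)|h-h_\eta|+C\eta^5 .$$
So the orbits in question enter $|h-h_\eta|\le\eta^2$ within a common finite time. There the substitution $h=h_\eta+\eta^2y$ produces (12) with $t=-\eta^2\bar\mu_h(h_\eta,\eta)\asymp\eta^2$. All bounds are uniform in the parameters by compactness. □

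## 5 Application to long run play under SPOR$_n$

To describe nearly constant payoffs, fix a cyclic game $\pi_0$ with coefficients $A_0,B_0$, and numbers $m_1,m_2\in(0,1)$. Let $\Gamma_\varepsilon$ be the game with payoffs $m_k+\varepsilon\pi_0^k$. Put
$$\bar A=\frac{A_0}{\psi(m_1)},\qquad\bar B=\frac{B_0}{\psi(m_2)},\qquad\gamma^*=\frac{\bar A\psi'(m_1)+\bar B\psi'(m_2)}{\bar A+\bar B},\qquad H_0=\frac{K_1}{\bar A}+\frac{K_2}{\bar B}.$$

**Theorem 8** *Let $2\le n\le\infty$. The constants $c,C$ depend only on $n$ (for $n=\infty$, only on the lower payoff bound $1/N$). In statements 2 to 5, let $\gamma_1=\gamma_2=\gamma$.*

*1. If $\gamma_1,\gamma_2<\sigma$, then in every cyclic game, eventually*
$$\frac c{A+B}\le\frac{K_1}{\gamma_1A}+\frac{K_2}{\gamma_2B}\le\frac C{(\sigma-\gamma_1)A+(\sigma-\gamma_2)B}.$$
*In particular, eventually $K_k\le C\gamma_k/(\sigma-\gamma_k)$ for $k=1,2$.*

*2. In every cyclic game and for every $\gamma<\gamma(n)$, eventually*
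$$c\gamma\le D\le\frac{C_r\,\gamma}{\gamma(n)-\gamma},$$
*where $C_r$ depends also on the ratio $r$.*

*3. Suppose that the game is Matching Pennies, or that $n=\infty$. For every $\gamma<\gamma(n)$, eventually*
$$\frac{c\,\gamma}{\gamma(n)-\gamma}\le D\le\frac{C\gamma}{\gamma(n)-\gamma}.$$
*For $\gamma(n)\le\gamma\le1$, every orbit in $\Omega$ converges to the boundary.*

*4. For $\gamma=1$, in every cyclic game, every orbit in $\Omega$ converges to the boundary. For finite $n$ and each $\gamma\in(\sigma,1)$, there is a cyclic game with $\gamma>\gamma(n)$ in which the orbits from a nonempty open set remain in a compact subset of $\Omega$.*

*5. Fix $\zeta>0$ and a finite $l$. For all sufficiently small $\varepsilon>0$ the game $\Gamma_\varepsilon$ has $|\gamma(n)-\gamma^*|<\zeta$, and the following holds.*

- *For every $\gamma\in(0,\gamma^*-\zeta]$, one invariant closed $C^l$ curve attracts all compact subsets of $\Omega$.*
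- *For every $\gamma\in[\gamma^*+\zeta,1]$, every orbit in $\Omega$ converges to the boundary.*

*For fixed $\gamma<\gamma^*$ the curve tends to $\{H_0=h\}$ as $\varepsilon\to0$. Here $h$ is the unique level for which the mean of $h-H_0$ over the region $\{(p,q):H_0\le h\}$ equals*
$$\frac{\gamma}{(\bar A+\bar B)(\gamma^*-\gamma)} .$$
*The level $h$ lies between one and three times this number.*

**Proof of statement 1.** By Lemma 1, $\kappa>0$. So $\rho>1$ by (9), and Lemma 2 makes all constants depend on $N$ only. In particular,
$$\kappa\ge c[(\sigma-\gamma_1)A+(\sigma-\gamma_2)B].$$
Apply parts 1 and 2 of Proposition 6. □

**Proof of statement 2.** Here $\rho>1$, so Lemma 2 applies. The lower bound is part 1 of Proposition 6. For $\gamma\le1/8$ the upper bound follows from statement 1, since $\sigma\ge1/4$. Let $\gamma>1/8$.

The friction may now change sign, so we adapt $V$ to the corners. By (9), the bilinear function that agrees with $T$ at the four corners has the form
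$$\hat T=t_0+t_1X+t_2Y+S\log\rho .$$
The definition of $\kappa$ shows that $T$ and its gradient in $(p,q)$ are bounded by $C(A+B)$. The same then holds for the coefficients of $\hat T$. Comparing with the nearest corner gives

$$|T-\hat T|\le C(A+B)\,[p(1-p)+q(1-q)] . \tag{13}$$

Define $\tilde V$ by $\tilde V(E)=0$, $\tilde V_u=e^{t_0+t_1X}V_u$ and $\tilde V_v=e^{-t_2Y}V_v$. Then $\tilde V\asymp L$. Also $|\tilde V_{uu}|\le Cp(1-p)/a$ and $|\tilde V_{vv}|\le Cq(1-q)/b$. The Taylor expansion in the proof of Proposition 3 now gives

$$\Delta\tilde V\le CW-\tilde wS\,(S\log\rho+T-\hat T),\qquad\tilde w\asymp1 . \tag{14}$$

Since $q^*,1-q^*\ge1/(1+r)$, at each point either $|Y|\ge c_r$ or $q(1-q)\ge c_r$. In the first case use $|S|\le Y^2/c_r$, and in the second use $|S|\le X^2+Y^2$. Either way,
$$|S|\,p(1-p)\le C_r[Y^2p(1-p)+X^2q(1-q)].$$
The same bound holds for $|S|\,q(1-q)$. As $\gamma>1/8$, we have $A+B\le C_r\min\{a,b\}$. Thus (13) and (14) imply
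$$\Delta\tilde V\le C_rW-cS^2\log\rho .$$
By Lemma 5(a), eventually $L\le C_r/\log\rho$.

It remains to bound $\log\rho$ from below. Divide the numerator and denominator of (5) by $\gamma$. The numerator then decreases in $\gamma$. The series $-\log(1-t)/t=\sum_{j\ge0} t^j/(j+1)$ has logarithmic derivative at least $1/2$, by comparison of coefficients. So the denominator has logarithmic derivative at least $g/2$ in $\gamma$. The four gains sum to $A+B$, whence
$$\log\rho\ge\tfrac12(A+B)(\gamma(n)-\gamma).$$
Since $D=\gamma(A+B)L$, the claim follows. □

**Proof of statement 3.** First let $n=\infty$. For $\gamma<1$ the upper bound is statement 1. Proposition 3 gives $\Delta V\ge cW-C(1-\gamma)(A+B)S^2$ everywhere, and Lemma 5(b) gives the lower bound. For $\gamma=1$ we have $\kappa=0$, and part 3 of Proposition 6 applies.

Now consider Matching Pennies. The upper bound is statement 2 with $r=1$. Put $x=2X$, $y=2Y$, $\eta=\gamma d$ and $\bar\gamma=\gamma(n)$. The map is
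$$x^+=x+\frac{\eta(1-x^2)y}{\psi(m+dxy)},\qquad y^+=y-\frac{\eta(1-y^2)x}{\psi(m-dxy)} .$$
Moreover $L=-\frac1{8\eta}\log\Pi$, where $\Pi=(1-x^2)(1-y^2)$. The map commutes with $(x,y)\mapsto(y,-x)$, so we may assume $x,y\ge0$. Write
$$s=xy,\quad f=\psi(m+ds),\quad g=\psi(m-ds),\quad f_1=f-\eta s,\quad g_1=g+\eta s .$$
The four growth factors are $(f_1\pm\eta y)/f$ and $(g_1\pm\eta x)/g$. Multiplying them gives
$$(fg)^2\,\Pi^+/\Pi=(f_1g_1-\eta^2s)^2-\eta^2(f_1x-g_1y)^2 .$$
Since the factors are positive, so is $f_1g_1-\eta^2s$. This number equals $fg+\eta^2z$ with $z=s[(f-g)/\eta-1-s]$. Hence

$$(fg)^2(1-\Pi^+/\Pi)=\eta^2\big[(f_1x-g_1y)^2-(2fg+\eta^2z)z\big],\qquad2fg+\eta^2z\asymp1 . \tag{15}$$

Let $\tau_-,\tau,\tau_+$ be the mean slopes of $\psi$ on $[m-d,m-ds]$, $[m-ds,m+ds]$ and $[m+ds,m+d]$, with $\tau=\psi'(m)$ if $s=0$. Then
$$f-g=2ds\tau,\qquad2\bar\gamma=2s\tau+(1-s)(\tau_-+\tau_+).$$
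Substituting these into $z$ gives

$$z=-j\,s(1-s)+\frac{2\tau(\bar\gamma-\gamma)}{\gamma\bar\gamma}s^2,\qquad j=\frac{\tau_-+\tau_+}{\bar\gamma}-1 . \tag{16}$$

Convexity of $\psi$ gives $\tau_+\ge\bar\gamma$. All slopes lie in $[1/4,1]$, so $j\ge1/4$.

Let $\gamma\ge\bar\gamma$. If $s>0$, then $z<0$. If $s=0$, then $z=0$ and $f_1x\ne g_1y$ on $\Omega$. So (15) shows that $L$ increases strictly on $\Omega$. Convergence to the boundary follows as in Proposition 6.

Let $\gamma<\bar\gamma$ and $\delta=d(\bar\gamma-\gamma)$. From $-\log t\ge1-t$, (15) and (16) we obtain
$$\Delta L\ge c\eta\big[(f_1x-g_1y)^2+s(1-s)\big]-C\delta s^2 .$$
The identity for $2\bar\gamma$ gives $|\tau-\bar\gamma|\le1-s$. Therefore
$$|f_1-g_1|=2ds|\tau-\gamma|\le s(1-s)+2\delta s .$$
Since $f_1x-g_1y=g_1(x-y)+(f_1-g_1)x$ and $g_1\ge1/N$, it follows that
$$(x-y)^2\le C\big[(f_1x-g_1y)^2+s(1-s)+\delta s^2\big].$$
Finally, $W=\frac\eta4[(x-y)^2+2s(1-s)]$. Thus $\Delta L\ge cW-C\delta S^2$. By Lemmas 2 and 5(b), eventually $L\ge c/\delta$. As $D=8d\gamma L$, this is the lower bound. □

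**Proof of statement 4.** For $\gamma=1$, Lemma 1 gives $\kappa\le0$, and part 3 of Proposition 6 applies.

Let $\sigma<\gamma<1$. Steps are bounded with $\lambda=1-\gamma$ in every game. Choose $m_\pm\in(0,1)$ with $\psi'(m_-)<\gamma<\psi'(m_+)$, and consider
$$\pi^1=(1-q)m_-+qm_++AS,\qquad\pi^2=m_+-BS,\qquad p^*=\tfrac12 .$$
For small $A,B$ the payoffs lie in $[0,1]$, and (9) gives
$$\log\rho=A\Big[q^*\frac{\psi'(m_-)-\gamma}{\psi(m_-)}+(1-q^*)\frac{\psi'(m_+)-\gamma}{\psi(m_+)}\Big]+O(A^2+B).$$
Fix $q^*$ so close to 1 that the bracket is negative and $\psi'(\pi^1(E))>\gamma$. Then fix $A$ so small that $\rho<1$ for all small $B$.

Since $\pi^1(p,q^*)=\pi^1(E)$, the function $\kappa_1$ has a positive lower bound on some strip $|Y|\le y_0$. For small $B$ we also have $\kappa_2>0$ everywhere. So $\Delta V\le CW-\delta S^2$ on the strip, with $C$ and $\delta\in(0,1]$ independent of $B$.

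By (4), $L\le C_1/\delta$ implies $Y^2\le BC_1/(2\delta)$. For small $B$ this places the point in the strip. Lemma 5(a) therefore yields a compact forward invariant neighborhood of $E$ in the open square. Take a small closed disc in it that avoids $E$. By part 1 of Proposition 6, its orbits also stay away from $E$. □

**Proof of statement 5.** Constants in this proof may depend on $\pi_0$, $m_k$ and $\zeta$. For small $\varepsilon$, steps are bounded with $\lambda=1/2$. Uniformly in the state and in $\gamma$,
$$\kappa_k=\frac{\psi'(m_k)-\gamma}{\psi(m_k)}+O(\varepsilon),\qquad\kappa=\varepsilon(\delta+O(\varepsilon)),\qquad\text{where }\delta=(\bar A+\bar B)(\gamma^*-\gamma).$$
By (9), $\gamma(n)=\gamma^*+O(\varepsilon)$. For $\gamma\ge\gamma^*+\zeta$, part 3 of Proposition 6 applies. Let $\gamma\le\gamma^*-\zeta$, and put $H=\varepsilon A_0B_0V$. Parts 1 and 2 of Proposition 6 give $0<h_1<h_2$, independent of $\gamma$ and $\varepsilon$, such that eventually $h_1\le H\le h_2$.

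To include arbitrarily small $\gamma$, we rescale by $s=\sqrt\gamma$:
$$z=(u-u(E),\,v-v(E))/s,\qquad x=X/s,\qquad y=Y/s .$$
Then $x,y$ are smooth in $(z,s)$, also at $s=0$. By (10),
$$H_{z_1}=B_0x\,\beta(p,q^*),\qquad H_{z_2}=A_0y\,\alpha(p^*,q).$$
So $H$ is smooth in $(z,s,\varepsilon)$, including $s=0$ and $\varepsilon=0$, and its positive level sets are regular closed curves. With $\eta=\gamma\varepsilon$, equations (6) and (8) become
$$\Delta z_1=\eta H_{z_2}\,e^{-\eta A_0\kappa_1xy},\qquad\Delta z_2=-\eta H_{z_1}\,e^{\eta B_0\kappa_2xy}.$$
We regard $\eta$ as independent of the parameters $(s,\varepsilon)$. This is the form required in Proposition 7.

We compute $\mathcal M$ at $\varepsilon=0$. There $\nabla H=(\bar Bx,\bar Ay)$, and
$$\nabla H\cdot F=-\bar A\bar B\delta\,x^2y^2,\qquad\nabla^2H(\dot z,\dot z)=\bar A\bar B(y\dot x-x\dot y).$$
Moreover $H=H^1(x)+H^2(y)$, where $H^1=\bar BK_1/\gamma$ and $H^2=\bar AK_2/\gamma$ are convex in $x$ and $y$. At $s=0$ they are positive definite quadratics. Put
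$$I(h)=\iint\max\{h-H,0\}\,dx\,dy .$$
Then $I'(h)$ is the area enclosed by the level curve in the $(x,y)$ plane, so $I'(h)=\frac12\oint(y\,dx-x\,dy)$.

Let $\ell_k(t)$ be the length of the interval $\{H^k\le t\}$. Along the flow $\dot H^1=\bar A\bar Bxy$. Using $H^1$ as the variable of integration in each quadrant, and then Fubini's theorem, we find
$$\bar A\bar B\oint x^2y^2dt=\int_0^h\ell_1(t)\ell_2(h-t)\,dt=I(h).$$
Thus
$$\mathcal M=\bar A\bar B\,I'-\delta I .$$

The number $I(h)$ is the volume of the three-dimensional section at height $h$ of the convex set $\{(x,y,t,h):H(x,y)\le t\le h\}$. By the Brunn–Minkowski theorem (Gardner, 2002), the cube root of the volume of such sections is concave. So $II''\le\frac23I'^2$. Also $I''\ge0$ and $I\le hI'$. Consequently
$$\tfrac13\le(I/I')'\le1,\qquad h/3\le I/I'\le h .$$
Hence $\mathcal M$ has exactly one positive zero $h_0$, given by $I/I'=\bar A\bar B/\delta$. It satisfies $\mathcal M'(h_0)<0$ and $\bar A\bar B/\delta\le h_0\le3\bar A\bar B/\delta$.

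Enlarge $[h_1,h_2]$ so that its interior contains these zeros for all $s\in[0,\sqrt{\gamma^*-\zeta}]$. By compactness, $\mathcal M$ still has a single zero there, with negative derivative, for small $\varepsilon>0$. Since $\eta\le\varepsilon$, Proposition 7 gives the attracting curve for all $\gamma\le\gamma^*-\zeta$ at once.

Finally, $I/I'$ is the mean of $h-H$ over the enclosed region, and $H_0=\gamma H/(\bar A\bar B)$ at $\varepsilon=0$. This identifies the limiting curve. □

For finite $n$, the order $\gamma/(\sigma-\gamma)$ in statement 1 is best possible. Indeed, Matching Pennies with $m=d\to0$ has $\gamma(n)\to\sigma$, and the constants in statement 3 do not depend on $m$ or $d$.

Statement 3 also accounts for the flatness noticed by HS (footnote 13). In a fixed game, $D$ is comparable near the boundary to the logarithm of the reciprocal distance from it. So for each game covered by statement 3 there are $c',C'>0$ such that, for $\gamma$ slightly below $\gamma(n)$, every point of the attractor satisfies
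$$\exp\Big(-\frac{C'}{\gamma(n)-\gamma}\Big)\le\min\{p,1-p,q,1-q\}\le\exp\Big(-\frac{c'}{\gamma(n)-\gamma}\Big).$$
The distance therefore vanishes faster than any power of $\gamma(n)-\gamma$.

## 6 Conclusion

The stabilizing effect of a second observation does not need a revision rate adapted to the game. For a given finite $n\ge2$ and a given accuracy, one choice of $\gamma$ brings long run play within that accuracy of equilibrium in all cyclic 2 × 2 games. While both rates are below $(n-1)/(2n)$, the bound for each population involves only its own rate.

The role of the critical value does depend on the game. In Matching Pennies it separates persistent mixing from convergence to the boundary for all initial states in $\Omega$. In sufficiently asymmetric games both outcomes can occur at the same $\gamma$, so the eigenvalues at the corners do not determine long run play.

Our result on the form of the attractor is more limited than those on its location. We have proved that it is a smooth curve only for nearly constant payoffs and away from the critical value. We have also not tried to optimize the dependence of the constants on $n$.
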